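\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Necessity of Popov's a priori estimate for robustly finite cycle slipping
in synchronization systems with distributed parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency-domain bounds for the number of cycles slipped by a phase synchronization system are usually
derived from an a priori integral estimate of Popov's type. We prove that such an estimate is necessary
for robustly finite slipping. We consider a scalar Volterra equation with an exponentially stable linear
part and a periodic $C^1$ nonlinearity whose roots are simple and have finite order of contact with the
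tangent; the sinusoidal detector is an example. The following alternative holds. Either the energy of
every solution, and with it the number of slipped cycles, is bounded by an affine function of the energy
of the forcing, uniformly with respect to a small parameter at the higher derivative. Or every continuous
motion of the phase on a finite interval is approximated by a periodic rotation of a system whose filter
differs from the given one by an arbitrarily small stable rational function. Smallness is measured in the
$H^\infty$ norm; if the equation has a pure delay term, the norm carries a weight $|1+i\omega|^{-\vartheta}$
with any $\vartheta\in(0,1]$. Hence robust absence of periodic rotations, robustly finite slipping and
robust gradient-like behavior are each equivalent to the a priori estimate. The estimate holds exactly
when the equilibria are hyperbolic, all entire solutions converge in both time directions, and there are
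no separatrix cycles.
\end{abstract}

\section{INTRODUCTION}

Phase-locked loops, synchronous machines and damped pendula are described by a linear filter in feedback
with a periodic nonlinearity. Such models are called \emph{phase synchronization systems} (PSS). Delays and
distributed elements turn them into Volterra equations, and parasitic lags add a small parameter at the
higher derivative.

Three questions are traditionally asked about a PSS \cite{LRS,LKYY}. The first is whether it has a
\emph{periodic rotation} (a cycle of the second kind), along which the phase error grows forever. The second
is whether every solution slips finitely many cycles. If the nonlinearity has period $\Delta$, the number of
cycles slipped by the phase error $\sigma$ is
\[
\mathcal N(\sigma)=\sup_{t\ge0}\big\lfloor|\sigma(t)-\sigma(0)|/\Delta\big\rfloor .
\]
The third is whether the system is \emph{gradient-like}, that is, whether every solution converges to an
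equilibrium. For the damped pendulum the three questions are settled together by phase plane analysis
\cite{Tricomi}. In higher dimensions a solution may oscillate without slipping, and there is no
Poincar\'e--Bendixson theorem to turn unbounded slipping into a periodic rotation.

The main tools in higher dimensions are frequency-domain criteria. Bounds for $\mathcal N$ were obtained in
\cite{EL} for lumped systems. They were carried over to Volterra equations in \cite{LRS} by Popov's method
of a priori integral indices, in which a frequency inequality is used to bound an integral of
$\dot\sigma^2$ and of the squared detector output. Smirnova, Proskurnikov and Utina \cite{SPU} refined these
bounds and made them uniform in the small parameter. Later developments can be found in
\cite{SP19,PS20,SP20}. All these criteria are sufficient conditions. It is natural to ask how much is lost
by passing through an integral estimate. One could hope, for instance, for a much weaker condition on the
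frequency response that only limits slipping, or only excludes periodic rotations.

In this paper we show that no robust condition of this kind exists. An inequality on the imaginary axis that
holds with a margin survives small perturbations of the frequency response, and so do its conclusions. We
prove that this robustness alone forces the a priori estimate. The results concern one scalar phase, an
exponentially stable filter, and a $C^1$ nonlinearity with simple roots of finite order of contact.
Perturbations are measured in the $H^\infty$ norm, which must be weighted at high frequencies, by an
arbitrarily small power, if the equation has a pure delay term.

The main result is Theorem~\ref{t:alt}. If the a priori estimate fails, then \emph{any} continuous motion of
the phase on a finite interval is approximately a part of a periodic rotation of an arbitrarily close
system. A tiny oscillation around a locked state is enough for this, and so is a single characteristic root on
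the imaginary axis. It follows that the robust versions of the three questions above have the same answer
(Theorem~\ref{t:main}). We also describe the systems satisfying the estimate in terms of their own phase
portrait (Theorem~\ref{t:dyn}), and show that robustly finite slipping of the unperturbed equation already
implies a bound for $\mathcal N$ that is uniform in the small parameter (Theorem~\ref{t:mu}). The constants
in these theorems are not explicit.

The closest earlier results known to us are converse small-gain theorems. These either concern linear
systems \cite{PT,KK} or admit nonlinear or time-varying perturbations \cite{Shamma,KvdS}. The theorem of
\cite{Shamma} also assumes fading memory, which is not available for a multistable PSS. Here the nonlinearity
is fixed, the perturbation is one scalar time-invariant filter, and no gain bound is assumed for the perturbed
systems. The closing lemma of Pugh \cite{Pugh} uses general perturbations of a vector field, which
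destroy the structure of a PSS. Our theorems concern the a priori estimate itself. We do not claim that a
particular family of multipliers always detects it; for Lur'e systems such claims can fail \cite{Khar}.

We borrow several ideas. Theorem~\ref{t:dyn} uses a no-cycle argument in the manner of Conley
\cite{Conley}. The separation step in Lemma~\ref{l:cover} is modeled on the $S$-procedure \cite{MT,PT}. The
bounded polynomials in Lemma~\ref{l:torus} come from a recursion of Rudin--Shapiro type used by Fournier
\cite{Fournier}, and the fourth moment estimate in Lemma~\ref{l:real} is the standard one for lacunary sets
\cite{Rudin}.

\section{Problem setup}

As in \cite{SPU}, consider the equation
\begin{equation}\label{e:mu}
\mu\ddot\sigma(t)+\dot\sigma(t)=\alpha(t)+\rho\varphi(\sigma(t-h))
-\int_0^t\gamma(t-\tau)\varphi(\sigma(\tau))\,d\tau\qquad(t\ge0),
\end{equation}
where $\mu,h\ge0$, $\rho\in\R$, and $\gamma$ is piecewise continuous and decays exponentially. The transfer
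function of the linear part for $\mu=0$ is
\[
K(p)=-\rho e^{-hp}+\int_0^\infty\gamma(t)e^{-pt}\,dt .
\]
Any function of this form is called a \emph{filter}. Different filters may have different $\rho$, $h$ and
decay rates. A \emph{rational perturbation} is a real, stable, strictly proper rational function.

The function $\varphi$ is $C^1$ and $\Delta$-periodic, and it has roots. At every root $z$ we assume that
\begin{equation}\label{e:root}
\varphi(z+x)=\lambda x+c_*x^d+o(|x|^d),\qquad\lambda\ne0,\quad c_*\ne0,
\end{equation}
where $\lambda$, $c_*$ and the integer $d\ge2$ depend on $z$. This holds for every real-analytic periodic
function with simple roots, such as $\sin\sigma-\beta$ with $|\beta|<1$. It excludes characteristics that are
exactly linear near a root. The condition $c_*\neq0$ is used only in Section~\ref{s:nec}. The root $z$ is
\emph{hyperbolic} if $i\omega+\lambda K(i\omega)\ne0$ for all real $\omega$. This implies $K(0)\ne0$.

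We write $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$ and use the same letter for a transfer function and its
convolution operator, so that $\widehat{Kf}=K(i\omega)\hat f$. The $L^p$ norm is $\|\cdot\|_p$, and
$\|\cdot\|=\|\cdot\|_2$. We put $L=\max|\varphi'|$. The letters $C$ and $c$ denote positive constants that may
change from line to line. For $\vartheta\in[0,1]$ let
\[
W(\omega)=|1+i\omega|^\vartheta,\qquad [m]_\vartheta=\sup_{\omega\in\R}|m(i\omega)|/W(\omega).
\]
Thus $[\cdot]_0$ is the $H^\infty$ norm. We call $\vartheta$ \emph{admissible} for $K$ if $0<\vartheta\le1$,
or if $\vartheta=0$ and $\rho h=0$.

The initial function on $[-h,0]$ contributes to \eqref{e:mu} a bounded term supported in $[0,h]$, which we
include in $\alpha$. The unperturbed equation then reads
\begin{equation}\label{e:0}
\dot\sigma=\alpha-K\big(1_{t\ge0}\,\varphi(\sigma)\big)\qquad(t\ge0).
\end{equation}
A solution is \emph{free} if $\alpha$ decays exponentially. A filter is \emph{gradient-like} if all free
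solutions converge to roots of $\varphi$. It has \emph{finite slipping} if $\mathcal N(\sigma)<\infty$ for
each free solution.

For a function $\sigma\in H^1_{\rm loc}(\R)$ define its \emph{output} and its \emph{residual} by
\[
\eta=\varphi(\sigma),\qquad e=\dot\sigma+K\eta .
\]
If $e=0$, then $\sigma$ is an \emph{entire solution}; its restriction to $t\ge0$ is a free solution. A
\emph{periodic rotation} is an entire solution with $\sigma(t+P)=\sigma(t)+k\Delta$ for some $P>0$ and some
integer $k\ne0$. A \emph{separatrix cycle} is a sequence of nonconstant entire solutions
$u_1,\dots,u_q$, $u_{q+1}=u_1$, $q\ge1$, with finite limits satisfying
$u_j(+\infty)\equiv u_{j+1}(-\infty)\pmod\Delta$.

We say that $K$ satisfies the \emph{a priori estimate} if there is $C$ such that
\begin{equation}\label{e:E}
\int_0^\infty\big(\dot\sigma^2+\varphi^2(\sigma)\big)\,dt\le C\big(1+\|\alpha\|^2\big)
\end{equation}
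for all $\alpha\in L^2(0,\infty)$ and all solutions of \eqref{e:0}. By causality, \eqref{e:E} then holds on
every interval $[0,T]$ as well. Our aim is to relate \eqref{e:E} to the qualitative properties just defined.

\section{The a priori estimate for the unperturbed equation}

Shift $\sigma$ so that a chosen root of $\varphi$ is $0$. A \emph{transient} is a locally absolutely continuous
function $\sigma:\R\to\R$ such that $\dot\sigma\in L^1\cap L^2$ and $\sigma-k\Delta1_{t>0}\in L^1$ for some
integer $k$, called its \emph{winding}. Its output and residual belong to $L^1\cap L^2$.

\begin{lemma}\label{l:cut}
If \eqref{e:E} holds, then for all $\sigma\in H^1_{\rm loc}(\R)$ and all $a<b$
\begin{equation}\label{e:ab}
\int_a^b(\dot\sigma^2+\eta^2)\,dt\le C\Big(1+\int_a^be^2dt\Big).
\end{equation}
If \eqref{e:E} fails, there are transients $\sigma_n$ with $(1+\|e_n\|)/\|\eta_n\|\to0$.
\end{lemma}

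\begin{proof}
The function $\sigma(a+\cdot)$ solves \eqref{e:0} with a forcing that differs from $e(a+\cdot)$ by at most
$Ce^{-ct}$. This gives \eqref{e:ab}.

Suppose now that $\|\eta\|\le C(1+\|e\|)$ for all transients. Take a solution of \eqref{e:0} on $[0,T]$, where
we may assume $\sigma(0)\in[0,\Delta)$. Extend it to a transient that is constant outside $[-1,T+1]$ and is
linear, with slope at most $\Delta$ in modulus, on $[-1,0]$ and $[T,T+1]$. Its residual differs from
$1_{[0,T]}\alpha$ by at most $C(e^{-c|t|}+e^{-c|t-T|})$. Hence
$\int_0^T\varphi^2(\sigma)dt\le C(1+\|\alpha\|^2)$ for all $T$. The bound for $\dot\sigma$ follows from
\eqref{e:0}, so \eqref{e:E} holds.
\end{proof}

The first theorem is a small-gain argument.

\begin{theorem}\label{t:rob}
Let $K$ satisfy \eqref{e:E}. There are $\eps,C>0$ with the following property. If $\tilde K$ is a filter with
$[\tilde K-K]_1\le\eps$ and $\alpha\in L^2$, then every solution of \eqref{e:0} with $\tilde K$ in place of
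$K$ converges to a root of $\varphi$, and
\begin{equation}\label{e:N}
2\mathcal N(\sigma)\int_0^\Delta|\varphi(x)|\,dx\le\int_0^\infty\big(\dot\sigma^2+\varphi^2(\sigma)\big)dt
\le C\big(1+[\tilde K-K]_0^2+\|\alpha\|^2\big).
\end{equation}
\end{theorem}

\begin{proof}
Put $m=\tilde K-K$, $m_1=m/(1+p)$ and $\eta=1_{t\ge0}\varphi(\sigma)$. Then $\sigma$ solves \eqref{e:0} with
the filter $K$ and the forcing
\[
\tilde\alpha=\alpha-m\eta=\alpha-m_1(\eta+\dot\eta)-\eta(0)g .
\]
Here $\dot\eta$ is the derivative on $t>0$, and $g$ is the kernel of $m_1$, so $\|g\|\le[m]_0$. The operator
$m_1$ is causal and has $L^2$ gain at most $\eps$. Since $|\dot\eta|\le L|\dot\sigma|$, estimate \eqref{e:E}
on $[0,T]$ gives
\[
\|\tilde\alpha\|_{L^2(0,T)}\le\|\alpha\|+C[m]_0+C\eps\big(1+\|\tilde\alpha\|_{L^2(0,T)}\big).
\]
For $C\eps\le1/2$ this bounds $\|\tilde\alpha\|$ and proves the second inequality in \eqref{e:N}.

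The function $V(x)=\int_0^x|\varphi|$ is a homeomorphism of $\R$. The total variation of $V(\sigma(t))$ equals
$\int_0^\infty|\eta\dot\sigma|\,dt\le\frac12\int_0^\infty(\dot\sigma^2+\eta^2)dt$. This proves the first
inequality and the convergence of $\sigma$. The limit is a root because $\eta\in L^2$.
\end{proof}

\begin{theorem}\label{t:dyn}
A filter satisfies \eqref{e:E} if and only if all roots of $\varphi$ are hyperbolic, every entire solution has
finite limits at $\pm\infty$, and there is no separatrix cycle.
\end{theorem}

\begin{proof}
Let \eqref{e:E} hold. If $i\omega+\lambda K(i\omega)=0$ at a root $z$, then for small $a$ the function
$z+a\cos\omega t$ has residual $o(a)$ uniformly in $t$, while the mean of $\eta^2$ is at least $ca^2$. This
contradicts \eqref{e:ab} on long intervals. For an entire solution, \eqref{e:ab} gives
$\dot\sigma,\eta\in L^2(\R)$. As in Theorem~\ref{t:rob}, it tends to roots at $\pm\infty$. The roots are
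simple, so the solution can be changed by an arbitrarily small $H^1$ function to make it equal to its limits
outside a compact interval. Under concatenation of such functions the shifted outputs and residuals add up.
Going $n$ times around a separatrix cycle would therefore give a function with $\|e\|\le1$ and
$\|\eta\|^2\ge cn$, contrary to \eqref{e:ab}.

Conversely, assume the three conditions. Fix a small $\delta>0$. For a transient $\sigma$ let $\mathcal T$ be
the compact set of times at which $\sigma$ is at distance at least $\delta$ from all roots. We claim that
\begin{equation}\label{e:T}
\|\eta\|^2\le C\big(\|e\|^2+|\mathcal T|\big).
\end{equation}
For a root $z$ choose a smooth $\Delta$-periodic $\psi$ such that $\psi(z+x)=x$ for $|x|\le\delta$ and $\psi=0$
within $\delta$ of the roots not congruent to $z$. The functions $x=\psi(\sigma)\in H^1(\R)$ and
$a=\psi'(\sigma)$ satisfy
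\[
\dot x+\lambda Kx=ae+\big(K(a\eta)-aK\eta\big)+K(\lambda x-a\eta).
\]
The middle term has norm at most $C\|\dot a\|$, because $\eta$ is bounded and the kernel of $K$ has a finite
first moment. Moreover $\dot a=0$ off $\mathcal T$ and $|\dot\sigma|\le|e|+C$. The function $\lambda x-a\eta$
is bounded, and off $\mathcal T$ its modulus is at most $\theta|x|$, where $\theta\to0$ as $\delta\to0$. By
hyperbolicity $\|\dot x+\lambda Kx\|\ge c\|x\|$ with $c$ independent of $\delta$. For small $\delta$ we obtain
$\|x\|^2\le C(\|e\|^2+|\mathcal T|)$. Summation over the roots in $[0,\Delta)$ gives \eqref{e:T}.

Suppose that \eqref{e:E} fails. For the transients of Lemma~\ref{l:cut} we then have
$Q_n^2:=|\mathcal T_n|/(1+\|e_n\|^2)\to\infty$. There are $\lfloor|\mathcal T_n|/Q_n\rfloor$ disjoint intervals,
each meeting $\mathcal T_n$ in a set of measure $Q_n$. On one of them, say $I_n$, we have
$\int_{I_n}e_n^2\,dt\le2/Q_n$. Let $t_n\in\mathcal T_n$ divide $I_n\cap\mathcal T_n$ into two parts of equal
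measure. Along a subsequence and modulo $\Delta$, the functions $\sigma_n(t_n+\cdot)$ converge locally
uniformly to an entire solution $u_1$. Its limits are roots since $K(0)\ne0$, whereas $u_1(0)$ is not a root.
So $u_1$ is nonconstant.

Put $z_1=u_1(+\infty)$ and choose $s$ with $|u_1-z_1|\le\delta/2$ on $[s,\infty)$. Let $t_n'$ be the first
point of $\mathcal T_n$ after $t_n+s$. Then $t_n'-t_n\to\infty$, and the part of $I_n\cap\mathcal T_n$ after
$t_n'$ still has measure tending to infinity. The shifts by $t_n'$ therefore yield a nonconstant entire
solution $u_2$. It stays within $\delta$ of $z_1$ for $t\le0$, so $u_2(-\infty)=z_1$. The construction can be
repeated indefinitely. There are finitely many roots modulo $\Delta$, so it produces a separatrix cycle, a
contradiction.
\end{proof}

\section{Necessity of the a priori estimate}\label{s:nec}

A function $\sigma$ is an entire solution for the filter $K-m$ exactly when $e=m\eta$. So we need a function
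whose residual is much smaller than its output \emph{at every frequency}, whereas the failure of \eqref{e:E}
gives this only in the mean. We first find finitely many transients that have the required property jointly
(Lemma~\ref{l:cover}). Then we assemble many copies of them into one exact periodic solution
(Lemma~\ref{l:real}). We begin with two reductions.

\begin{lemma}\label{l:int}
Let $\Omega=-\Omega\subset\R$ be finite and let $\varkappa>0$ be small enough. For any data $m_\omega$,
$\omega\in\Omega$, with $m_{-\omega}=\overline{m_\omega}$, there is a rational perturbation $m$, depending
linearly on the data, such that $m(i\omega)=m_\omega$ on $\Omega$ and
$[m]_\vartheta\le2\max|m_\omega|/W(\omega)$. On any set of frequencies at a positive distance from $\Omega$ one
has $|m|=O(\varkappa)\max|m_\omega|$ uniformly.
\end{lemma}

\begin{proof}
Take $m(p)=\sum_{\omega\in\Omega}c_\omega\varkappa/(p+\varkappa-i\omega)$. The matrix of the interpolation
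problem is $I+O(\varkappa)$. So the solution is unique, it satisfies $c_{-\omega}=\overline{c_\omega}$, and it
is close to the data. A term of the sum has modulus at most $|c_\omega|$ on the imaginary axis, and at most
$\varkappa|c_\omega|/s$ at distance $s$ from its node. At each frequency all terms but at most one have
$s\ge\sqrt\varkappa$. The estimates follow.
\end{proof}

\begin{lemma}\label{l:hyp}
If $K$ violates \eqref{e:E}, there is a rational perturbation $m$, with $[m]_0$ arbitrarily small, such that
$K+m$ violates \eqref{e:E} and has a hyperbolic root.
\end{lemma}

\begin{proof}
We may assume that no root is hyperbolic. Take roots $z_\pm$ with slopes $\lambda_+>0>\lambda_-$, and let
$i\omega_0+\lambda_+K(i\omega_0)=0$. If $\omega_0=0$, then $K(0)=0$, and by Lemma~\ref{l:int} a small rational
perturbation makes this equality true at a small nonzero frequency. So let $\omega_0\ne0$, and put
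$m=s(p^2+\omega_0^2)/(1+p)^4$ with $s\in\R$. The root $z_+$ stays nonhyperbolic, so $K+m$ violates \eqref{e:E}
by Theorem~\ref{t:dyn}. The root $z_-$ is nonhyperbolic only if
\[
\big(i\omega+\lambda_-K(i\omega)\big)(1+i\omega)^4=s\lambda_-(\omega^2-\omega_0^2)
\]
for some real $\omega\ne\pm\omega_0$. The imaginary part of the left side is real-analytic and asymptotic to
$\omega^5$. It has at most countably many zeros, so at most countably many $s$ are excluded.
\end{proof}

In Lemmas~\ref{l:slave}--\ref{l:real} we assume that $K$ violates \eqref{e:E}, that the root $0$ is hyperbolic,
and that $\vartheta\le1/4$ is admissible. The numbers $\lambda$, $c_*$, $d$ refer to the root $0$. Put
\[
D=i\omega+\lambda K(i\omega),\qquad H=\lambda/D,\qquad D_1=i\omega/D=1-HK .
\]
Then $|D|\ge c|1+i\omega|$, so $W/D\in L^2\cap L^\infty$. Wiener's lemma, applied to $D/(1+i\omega)$, shows that
$D^{-1}$ is a convolution with an $L^1$ function and $D_1$ is a convolution with a finite measure. These
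operators need not be causal.

Fix a smooth even function $\chi$ supported in $(-2,2)$, with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Let
$\chi_\Lambda$ and $B_\Lambda$ be the operators with symbols $\chi(\omega/\Lambda)$ and
$(1-\chi(\omega/\Lambda))/(i\omega)$. The kernel of $B_\Lambda$ has the form $B(\Lambda t)$ with $B$ bounded and
rapidly decreasing. Its $L^1$ norm is thus $C/\Lambda$.

\begin{lemma}\label{l:slave}
There is $\Lambda_0$ with the following property. Let $\Lambda\ge\Lambda_0$. Let $\sigma$ be a transient, or a
Lipschitz function with $\sigma(t+T)=\sigma(t)+\Delta$. Then there is a function $\sigma+\zeta$ of the same kind
and with the same winding whose residual is $\chi_\Lambda f$, where
\[
f=e+K\big(\varphi(\sigma+\zeta)-\varphi(\sigma)\big),\qquad
\|\zeta\|_p\le2\|B_\Lambda e\|_p\le C\|e\|_p/\Lambda .
\]
Here $p=1,2,\infty$ for a transient, and $p=\infty$ in the periodic case.
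\end{lemma}

\begin{proof}
For large $\Lambda$ the map $\zeta\mapsto-B_\Lambda f$ has Lipschitz constant at most $1/2$ in every $L^p$ norm.
Take its fixed point in $L^1\cap L^2\cap L^\infty$, or among bounded $T$-periodic functions. Then
$\dot\zeta=\chi_\Lambda f-f$, and the new residual is $\dot\zeta+f$.
\end{proof}

The next lemma provides three kinds of transients. The first kind produces output near one nonzero frequency at
negligible cost. The second produces output near the zero frequency. The third produces output at combination
frequencies.

\begin{lemma}\label{l:three}
There are $R_1>0$ and $\omega_0\ne0$ such that the following assertions hold.

\noindent{\rm(a)} There are transients $\sigma_n$ with $\supp\hat e_n\subset[-R_1,R_1]$ and
$\|e_n\|/\|\eta_n\|\to0$ such that $\liminf_n\|\eta_n\|^{-2}\int_I|\hat\eta_n|^2d\omega>0$ for every open
interval $I\ni\omega_0$.

\noindent{\rm(b)} For all large $n$ there are transients with $\supp\hat e_n\subset[-R_1,R_1]$ and
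\[
\|e_n\|^2\le Cn,\qquad|\hat e_n(\omega)|\le C\ \ (|\omega|\le c),\qquad
|\hat\eta_n(\omega)|\ge cn\ \ (|\omega|\le c/n).
\]

\noindent{\rm(c)} Let $U=-U$ be open, and let $\omega_1\notin U\cup\{0\}$ be a sum of $d$ points of $U$. Then
there is a transient with $\supp\hat e\subset U$ and $\hat\eta(\omega_1)\ne0$.
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{l:slave} with $\Lambda=\Lambda_0$ to the transients of Lemma~\ref{l:cut}. The relation
$\|e_n\|/\|\eta_n\|\to0$ is preserved. Since $\|\dot\eta_n\|\le L\|\dot\sigma_n\|\le C\|\eta_n\|$, the
probability measures $|\hat\eta_n|^2d\omega/(2\pi\|\eta_n\|^2)$ have bounded second moments. Pass to a weakly
convergent subsequence. It suffices to show that the limit is not concentrated at $0$.

Suppose that it is. Then $g_n=\dot\sigma_n+K(0)\eta_n$ and $\eta_n(\cdot+s)-\eta_n$ have norms $o(\|\eta_n\|)$,
uniformly for $s$ in any fixed interval $[0,s_0]$. Let $\Phi_s$ be the flow of $\dot x=-K(0)\varphi(x)$. By
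Gronwall's inequality, $|\sigma_n(t+s)-\Phi_s\sigma_n(t)|\le C\int_t^{t+s_0}|g_n|$. Therefore
\begin{equation}\label{e:flow}
\int_0^{s_0}\|\varphi(\Phi_s\sigma_n)-\varphi(\sigma_n)\|^2ds=o(\|\eta_n\|^2).
\end{equation}
On the other hand, $\varphi(\Phi_sx)=\varphi(x)E(s,x)$ with
$E(s,x)=\exp\big(-K(0)\int_0^s\varphi'(\Phi_\tau x)d\tau\big)$. For no $x$ is $E(\cdot,x)$ identically $1$ on
$[0,\infty)$. At a root this follows from $K(0)\varphi'(x)\ne0$, and elsewhere from $\varphi(\Phi_sx)\to0$. By
continuity and periodicity in $x$, there is $s_0$ with $\int_0^{s_0}(E-1)^2ds\ge c$ for all $x$. This
contradicts \eqref{e:flow}.

(b) Let $\sigma^0$ rise linearly from $0$ to $\Delta$ on $[0,1]$, be constant on $[1,T]$, and satisfy
$\sigma^0(t+T)=\sigma^0(t)+\Delta$. For a constant $x$, apply Lemma~\ref{l:slave} to $x+\sigma^0$ with
$\Lambda=\Lambda_1$. The integral of the new residual over a period depends continuously on $x$ and equals
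$TK(0)\varphi(x)+O(1+T/\Lambda_1)$. Fix $T$ and $\Lambda_1$ so large that it changes sign. At a zero we obtain a
function $u$ with $u(t+T)=u(t)+\Delta$ whose residual $e_u$ is a trigonometric polynomial with zero mean and
frequencies in $(-2\Lambda_1,2\Lambda_1)$. In particular $\int_0^T\varphi(u)dt=-\Delta/K(0)\ne0$.

Shift time so that $u(0)=0$. Let $u_n$ be the transient that equals $u$ on $I=[0,nT]$ and is constant on either
side of $I$. For a finite measure $k$ and a bounded function $g$,
\[
\|k*(1_Ig)-1_I(k*g)\|_1\le2\|g\|_\infty\int|t|\,d|k|(t).
\]
Hence the residual of $u_n$ is $1_Ie_u$ up to a term bounded in $L^1$ uniformly in $n$. Put
$\Lambda=2\Lambda_1$. Since $B_\Lambda e_u=0$, the same inequality shows that $B_\Lambda(1_Ie_u)$ is bounded in
$L^1$. So Lemma~\ref{l:slave}, applied to $u_n$, gives $\|\zeta\|_1\le C$. The corrected transients satisfy
\[
\hat\eta_n=\widehat{1_I\varphi(u)}+O(1),\qquad\hat e_n=\chi(\omega/\Lambda)\big(\widehat{1_Ie_u}+O(1)\big).
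\]
The three estimates follow from Parseval's identity and the formula
$\widehat{1_Ig}(\omega)=\sum_{j=0}^{n-1}e^{-ij\omega T}\int_0^Tg(t)e^{-i\omega t}dt$ for $T$-periodic $g$.
Indeed, near $\omega=0$ the sum is $O(1/|\omega|)$, and for $g=e_u$ the integral is $O(|\omega|)$. Both (a) and
(b) hold with $R_1=4\Lambda_1$.

(c) Choose a Schwartz function $u$ such that $\hat u$ is even, nonnegative, compactly supported in $U$, and
positive at the $d$ given points. Then $\widehat{u^d}(\omega_1)>0$. Put $\psi(x)=\varphi(x)-\lambda x$. For small
$a>0$ the contraction principle gives a solution of
\[
\sigma=au-D^{-1}K\psi(\sigma)
\]
with $\sigma=au+o(a)$ in $L^1\cap L^\infty$. It is a transient with residual $aDu$. Since $\hat u(\omega_1)=0$,
condition \eqref{e:root} gives, at $\omega=\omega_1$,
\[
\hat\eta=D_1\widehat{\psi(\sigma)}=D_1\big(c_*a^d\,\widehat{u^d}+o(a^d)\big)\ne0 .\qedhere
\]
\end{proof}

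Given $\eps>0$, associate with each transient the continuous even function
\[
q_\sigma(\omega)=\eps^2W^2(\omega)|\hat\eta(\omega)|^2-|\hat e(\omega)|^2 .
\]
Let $\mathcal P_R$ be the set of transients with $q_\sigma(\omega)\ge0$ for $|\omega|\ge R$.

\begin{lemma}\label{l:cover}
Let $\eps>0$ and $R>\max(2R_1,|\omega_0|)$. There are $\sigma_1,\dots,\sigma_J\in\mathcal P_R$, not necessarily
distinct, with $\sum_jq_{\sigma_j}>0$ on $[-R,R]$.
\end{lemma}

\begin{proof}
Suppose not. Approximating coefficients by rational numbers, we see that no nonnegative combination of the
functions $q_\sigma$, $\sigma\in\mathcal P_R$, is strictly positive on $[-R,R]$. By the Hahn--Banach theorem there
is a probability measure $\nu$ on $[-R,R]$, which we may take even, such that
\begin{equation}\label{e:nu}
\int q_\sigma\,d\nu\le0\qquad(\sigma\in\mathcal P_R).
\end{equation}

\emph{Step 1: smoothing by a change of the time scale.} Choose $\kappa\in(0,1/2)$ such that
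\[
|K(i\omega)-s^{-1}K(is\omega)|\le\eps W(\omega)/2\qquad(\omega\in\R,\ |s-1|\le\kappa).
\]
This is possible because $\vartheta$ is admissible: as $|\omega|\to\infty$, either $W\to\infty$ or $K(i\omega)$
has a limit. Let $\sigma$ be a transient with $\supp\hat e\subset[-R_1,R_1]$, and put $\sigma^s(t)=\sigma(t/s)$.
Then
\[
\hat\eta^s(\omega)=s\hat\eta(s\omega),\qquad
\hat e^s(\omega)=\hat e(s\omega)+\big(K(i\omega)-s^{-1}K(is\omega)\big)\hat\eta^s(\omega).
\]
Hence $q_{\sigma^s}(\omega)\ge\frac18\eps^2|\hat\eta(s\omega)|^2-2|\hat e(s\omega)|^2$, and in particular
$\sigma^s\in\mathcal P_R$. Let $\bar\nu$ be the distribution of $s\omega$, where $\omega$ has distribution $\nu$
and $s$ is independent of it and uniform on $[1-\kappa,1+\kappa]$. Averaging \eqref{e:nu} over $s$ gives
\begin{equation}\label{e:nubar}
\int|\hat\eta|^2d\bar\nu\le16\eps^{-2}\int|\hat e|^2d\bar\nu .
\end{equation}
On $\R\setminus\{0\}$ the measure $\bar\nu$ has the density
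\begin{equation}\label{e:w}
w(x)=\int_{|x-\omega|\le\kappa|\omega|}\frac{d\nu(\omega)}{2\kappa|\omega|}
\le\frac{\nu\big([-2|x|,2|x|]\big)}{\kappa|x|}.
\end{equation}

\emph{Step 2: the density is bounded.} By \eqref{e:w}, $w$ is bounded outside any neighborhood of $0$. For the
transients of Lemma~\ref{l:three}(b), inequality \eqref{e:nubar} therefore gives
$n^2\bar\nu([-c/n,c/n])\le Cn$. It follows that $\nu([-x,x])\le\bar\nu([-2x,2x])\le Cx$ for all $x>0$. So
$\nu$ and $\bar\nu$ have no atom at $0$, and $w$ is bounded by \eqref{e:w}.

\emph{Step 3: the support has a gap.} For the transients of Lemma~\ref{l:three}(a), inequality \eqref{e:nubar}
now gives $\int|\hat\eta_n|^2w\,d\omega=o(\|\eta_n\|^2)$. If $\omega_0\in\supp\nu$, then $w\ge c$ near $\omega_0$
by the integral formula in \eqref{e:w}, which is impossible. Hence the open symmetric set
$U=(-R,R)\setminus\supp\nu$ is nonempty.

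\emph{Step 4: the gap spreads.} Let $U_k$ be the open set of sums of $k$ points of $U$. A transient with
$\supp\hat e\subset U$ belongs to $\mathcal P_R$, and by \eqref{e:nu} its $\hat\eta$ vanishes on $\supp\nu$. By
Lemma~\ref{l:three}(c), $U_d\cap\supp\nu\subset\{0\}$. Since $\nu(\{0\})=0$, we obtain
\begin{equation}\label{e:Ud}
\nu(U_d)=0,\qquad U_d\cap(-R,R)\subset U .
\end{equation}
There is an interval $I=(-a,a)$, $0<a<R$, contained in $U_2$, and hence in $U_k$ for every even $k$. If $d$ is
odd, then $I\subset U_{d-1}$. If $d$ is even, then $I\subset U$ by \eqref{e:Ud}, and again $I\subset U_{d-1}$.
Thus $U+I\subset U_d$. Repeated use of \eqref{e:Ud} gives $U=(-R,R)$ and $U_d\supset[-R,R]$. So $\nu=0$, a
contradiction.
\end{proof}

Lemma~\ref{l:cover} says that at each frequency the vector of residuals is obtained from the vector of outputs
by a matrix of small norm. The next lemma lets us replace this matrix by a scalar multiplier.

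\begin{lemma}\label{l:torus}
Let $n\ge4$ and $a,x\in\mathbb C^N$, with $\sum|x_j|^2=1$, $\sum|a_j|^2\le1$ and $|a_j|,|x_j|\le n^{-1/2}$. On the
torus $|z_j|=|z_j'|=1$ there is a trigonometric polynomial $b(z,z')$, of degree at most one in each variable,
such that $|b|\le6$ and the polynomial
\[
b(z,z')\sum_jx_j(z_j+z_j')-\sum_ja_j(z_j+z_j')
\]
contains none of the monomials $z_j$, $z_j'$ and has all coefficients at most $3n^{-3/2}$ in modulus. The
coefficients of $b$ are polynomials in $a,\bar a,x,\bar x$ with real coefficients.
\end{lemma}

\begin{proof}
Let $G_a(z)$ be the lower left entry of the ordered product
\[
\prod_{j=1}^N\begin{pmatrix}1&-\overline{a_jz_j}\\a_jz_j&1\end{pmatrix}.
\]
Each factor is $(1+|a_j|^2)^{1/2}$ times a unitary matrix, so $|G_a|^2\le\exp(1)<3$. The terms of $G_a$ are
$\pm a_{j_1}z_{j_1}\overline{a_{j_2}z_{j_2}}\,a_{j_3}z_{j_3}\cdots a_{j_s}z_{j_s}$ with $j_1<\dots<j_s$ and $s$
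odd. All have total degree $1$, and the terms with $s=1$ are $a_jz_j$. Put $X(z)=\sum x_jz_j$ and
\[
b=G_a(z)\overline{G_x(z')}+G_a(z')\overline{G_x(z)} .
\]
Then $b\cdot(X(z)+X(z'))$ is the sum of
\[
G_a(z)\cdot(\overline{G_x}X)(z'),\qquad(G_aX)(z)\cdot\overline{G_x(z')},
\]
and the same two products with $z$ and $z'$ interchanged. Their total degrees in $z$ and $z'$ are $(1,0)$,
$(2,-1)$, $(0,1)$ and $(-1,2)$, so they share no monomials. The constant term of $\overline{G_x}X$ is $1$.
Hence $z_j$ and $z_j'$ have the coefficient $a_j$.

The coefficients of $G_a$ and $G_x$ are at most $n^{-1/2}$, and those with $s\ge3$ are at most $n^{-3/2}$. It
remains to bound by $3/n$ the nonconstant coefficients of $G_aX$ and $\overline{G_x}X$. Consider a monomial of
$G_aX$ involving $s\ge1$ variables. Each term $x_jz_j$ of $X$ contributes to it through at most one term of
$G_a$. If $z_j$ is not among the $s$ variables, that term of $G_a$ involves $z_j$ and all of them. Then $s$ is
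even, and such contributions total at most $n^{-s/2}\sum|a_jx_j|\le1/n$. Each of the other $s$ contributions is
at most $n^{-\max(2,s)/2}$, so they total at most $2/n$. The same count applies to $\overline{G_x}X$.
\end{proof}

\begin{lemma}\label{l:real}
There is $\theta>0$, depending only on $K$ and $\varphi$, with the following property. Let $\eps\le\theta$ and
$R\ge1/\theta$. Let $\sigma_1,\dots,\sigma_J\in\mathcal P_R$ have nonzero total winding and satisfy
$\sum_jq_{\sigma_j}>0$ on $[-R,R]$. Then there is a rational perturbation $m$ with $[m]_\vartheta\le52\eps$ such
that $K-m$ has a periodic rotation. They can be chosen so that the rotation is arbitrarily close to $\sigma_1$
on a prescribed compact interval.
\end{lemma}

\begin{proof}
\emph{Step 1: constants.} We require $\theta\le1$ and $26\theta\sup W|H|\le1$. One more restriction, depending
only on $K$ and $\varphi$, appears in Step~4. Put
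\[
y_j=\eta_j-He_j,\qquad Y=\Big(\sum_{j=1}^J|\hat y_j|^2\Big)^{1/2}.
\]
Since $\sum_jq_{\sigma_j}\ge0$ on $\R$, we have $Y^2\ge\frac14\sum|\hat\eta_j|^2$. Hence
$\sum|\hat e_j|^2\le(2\eps WY)^2$ on $\R$, and $Y>0$ on $[-R,R]$.

Choose $\delta_1>0$ with $|\varphi'(x)-\lambda|\le\theta$ for $|x|\le2\delta_1$. Choose $\ell$ so that each
$\sigma_j$ is within $\delta_1$ of $\Delta\Z$ for $|t|\ge\ell$. Then choose $c_0>0$ and a small $\delta>0$ such
that
\begin{equation}\label{e:const}
\frac1{2\pi}\int_{-R}^R\frac{9c_0^2}{2Y^2}\,d\omega<\frac{\theta^4}{8\ell},\qquad
[K]_0\sqrt{4\ell J}\,\delta\le\eps c_0 .
\end{equation}
After $\delta$ we shall choose, in this order, a large integer $n$, a large number $S$ and a small $\varkappa$.

\emph{Step 2: an approximate solution.} Repeat each transient $n$ times to obtain a list of length $N=nJ$. At
each $\omega$ with $Y\ne0$, apply Lemma~\ref{l:torus} to
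\[
x_j=\frac{\hat y_j}{\sqrt n\,Y},\qquad a_j=\frac{\hat e_j}{2\eps W\sqrt n\,Y}.
\]
Put $b=0$ where $Y=0$. Now double the list, write $z_{N+j}=z_j'$, and define $F_g$ by
\begin{equation}\label{e:F}
2\eps W(\omega)b(\omega,z)\sum_{j=1}^{2N}\hat y_jz_j-\sum_{j=1}^{2N}\hat e_jz_j=\sum_gF_g(\omega)z^g ,
\end{equation}
where $g$ runs over $\{-2,\dots,2\}^{2N}$. Call $g$ \emph{active} if $z^g$ is one of the $z_j$. Then $F_g=0$ for
active $g$, and
\[
|F_g|\le CWY/n,\qquad\sum_g|F_g|^2\le CnW^2Y^2 .
\]
The last bound follows from Parseval's identity on the torus.

Mollify $b$ in $\omega$ with an even nonnegative kernel and multiply it by an even smooth cutoff with values in
$[0,1]$. Its coefficients become $C_c^\infty$ functions. The bound $|b|\le6$ and the symmetry
$b(-\omega,\bar z)=\overline{b(\omega,z)}$ are preserved. Redefine $F_g$ by \eqref{e:F} and put
$\hat\xi_g=F_g/D$. The functions $\xi_g$ are real and belong to the Sobolev space $W^{1,1}(\R)$. Since
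$WY/D\in L^1\cap L^2$, dominated convergence shows that for a sufficiently fine smoothing
\begin{equation}\label{e:xi}
\max_g\|\xi_g\|_\infty\le C/n,\qquad\sum_g\|\xi_g\|^2\le Cn,\qquad\sum_{g\ \rm active}\|\xi_g\|^2\le1/n,
\end{equation}
with $C$ independent of $n$.

Put $t_j=S^j$ for $j\le2N$, $t_g=\sum g_jt_j$ and $P=S^{2N+1}$. For each fixed nonzero $g\in\Z^{2N}$, the
distance from $t_g$ to $P\Z$ tends to infinity with $S$. For $P$-periodic functions, norms and Fourier integrals
are taken over one period, and frequencies belong to $\Gamma=(2\pi/P)\Z$. Thus
$\|f\|^2=P^{-1}\sum_\Gamma|\hat f|^2$. For $Z\subset\Gamma$ we write $|Z|=\#Z/P$.

Let $\eta^a$, $e^a$, $y^a$ and $\xi^0$ be the $P$-periodizations of $\sum\eta_j(\cdot-t_j)$,
$\sum e_j(\cdot-t_j)$, $\sum y_j(\cdot-t_j)$ and $\sum\xi_g(\cdot-t_g)$. Let $\sigma^a$ be a continuous function
that equals, modulo $\Delta$, the periodization of $\sum(\sigma_j-k_j\Delta1_{t>0})(\cdot-t_j)$, where $k_j$ is
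the winding of $\sigma_j$. Over a period $\sigma^a$ changes by a nonzero multiple of $\Delta$. Put
$z_j(\omega)=e^{-i\omega t_j}$ and $m^0(\omega)=2\eps W(\omega)b(\omega,z(\omega))$. Then $|m^0|\le12\eps W$ and
\begin{equation}\label{e:app}
e^a=\dot\sigma^a+K\eta^a,\qquad y^a=\eta^a-He^a,\qquad D\xi^0=m^0y^a-e^a .
\end{equation}

Define the error $v^0=\varphi(\sigma^a+\xi^0)-\eta^a-\lambda\xi^0$. Put $\sigma_g=\sigma_j$ if $z^g=z_j$, and
$\sigma_g=0$ if $g$ is not active. As $S\to\infty$,
\[
\|\xi^0\|_\infty\to\max_g\|\xi_g\|_\infty,\qquad
\|v^0\|^2\to\sum_g\|\varphi(\sigma_g+\xi_g)-\varphi(\sigma_g)-\lambda\xi_g\|^2 .
\]
Indeed, these are equalities for large $S$ if all $\dot\sigma_j$ and $\xi_g$ have compact supports. The general
case follows by approximation in $W^{1,1}$, because $\varphi$ is Lipschitz and periodization maps $W^{1,1}(\R)$
into $L^2\cap L^\infty$ with norm bounded uniformly in $P\ge1$. An active term of the last sum is at most
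$4L^2\|\xi_g\|^2$. Any other term is at most $C\|\xi_g\|_\infty^2\|\xi_g\|^2$ by \eqref{e:root}. So \eqref{e:xi}
gives, for large $n$ and $S$,
\begin{equation}\label{e:v0}
\|\xi^0\|_\infty\le\delta,\qquad\|v^0\|\le\theta\delta/2 .
\end{equation}
Let $A$ be the union of the intervals $[t_j-\ell,t_j+\ell]$ modulo $P$. The same approximation shows that, for
large $S$, the function $\sigma^a$ is within $\delta_1+\delta$ of $\Delta\Z$ off $A$. It also shows that
$\sigma^a(t_1+\cdot)$ is within $\delta$ of $\sigma_1$, modulo $\Delta$, on the prescribed interval.

\emph{Step 3: frequencies at which the outputs cancel.} Let
\[
Z^a=\{\omega\in\Gamma:\ |\omega|\le R,\ |\hat y^a(\omega)|\le3c_0\sqrt n\}.
\]
For $f\in C_c^\infty(\R)$, Poisson summation shows that $P^{-1}\sum_\Gamma f(\omega)e^{-i\omega t_g}$ tends to
$(2\pi)^{-1}\int f$ if $g=0$, and to $0$ otherwise. So the points $(\omega,z(\omega))$ become equidistributed,
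and
\[
\limsup_{S\to\infty}|Z^a|\le\frac1{2\pi}\int_{-R}^R
\mathrm{Prob}\Big\{\Big|\sum_{j=1}^{2N}\hat y_j(\omega)z_j\Big|\le3c_0\sqrt n\Big\}\,d\omega ,
\]
where the $z_j$ are independent and uniform on the unit circle. By the central limit theorem, as $n\to\infty$
this probability tends to $1-\exp(-9c_0^2/(2Y^2))$. By \eqref{e:const}, for large $n$ and $S$,
\begin{equation}\label{e:Za}
|Z^a|\le\theta^4/(8\ell).
\end{equation}

Next let $f$ be supported in $A$, and let $f_j$ be its part near $t_j$. For large $S$ the periodic convolutions
$f_i*f_j$ with different unordered pairs $\{i,j\}$ have disjoint supports. Hence
$\|f*f\|^2\le2\sum_{i,j}\|f_i\|_1^2\|f_j\|^2\le4\ell\|f\|^4$. By the Cauchy--Schwarz inequality, for every
$Z\subset\Gamma$,
\begin{equation}\label{e:L4}
P^{-1}\sum_Z|\hat f|^2\le|Z|^{1/2}\|f*f\|\le(4\ell|Z|)^{1/2}\|f\|^2 .
\end{equation}

\emph{Step 4: an exact solution.} For a real periodic $v\in L^2$ write $v'=1_Av$ and $v''=v-v'$. Consider the
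closed convex set
\[
\mathcal V=\{v:\ \|v'\|\le\delta,\ \|v''\|\le\theta\delta\}.
\]
For $v\in\mathcal V$ put $y=y^a+D_1v$. Define a multiplier $\varpi$ on $\Gamma$ by $\varpi=0$ for $|\omega|>R$
and
\[
\varpi(\omega)=\min\Big\{1,\ \Big(\frac{|\hat y(\omega)|}{c_0\sqrt n}-1\Big)_+\Big\}\qquad(|\omega|\le R).
\]
Fix a finite symmetric set $\Omega\subset\Gamma$ containing all points of $\Gamma$ with $|\omega|\le R$ or
$m^0\ne0$. On $\Omega$ put
\[
\tilde m_v=m^0+\varpi K\widehat{v'}/\hat y ,
\]
where the last term is zero if $\varpi=0$. Since $|\widehat{v'}|\le\sqrt{4\ell Jn}\,\delta$, condition
\eqref{e:const} gives $|\tilde m_v|\le13\eps W$. Let $m_v$ be the rational perturbation of Lemma~\ref{l:int} with
the values $\tilde m_v/(1+H\tilde m_v)$ on $\Omega$. Then $[m_v]_\vartheta\le52\eps$, and on $\Omega$
\begin{equation}\label{e:mm}
\tilde m_v=m_v/(1-Hm_v).
\end{equation}
Use \eqref{e:mm} to define $\tilde m_v$ on $\Gamma\setminus\Omega$. There it is $O(\varkappa)$, uniformly in
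$\omega$ and $v$. Finally put
\[
\xi=D^{-1}(\tilde m_vy-e^a-Kv),\qquad\mathcal F(v)=\varphi(\sigma^a+\xi)-\eta^a-\lambda\xi .
\]
The map $\mathcal F$ is continuous on $\mathcal V$. Its image is relatively compact in $L^2$, because $\xi$
ranges over a bounded subset of $H^1$.

We show that $\mathcal F(\mathcal V)\subset\mathcal V$. By \eqref{e:app}, the difference $\zeta=\xi-\xi^0$
satisfies
\begin{equation}\label{e:zeta}
D\zeta=m^0D_1v-Kv''-(1-\varpi)Kv'+O(\varkappa)\quad\text{in }L^2 .
\end{equation}
Let $Z=\{\omega\in\Gamma:|\omega|\le R,\ \varpi<1\}$. On $Z\setminus Z^a$ we have $|D_1\hat v|\ge c_0\sqrt n$, so
$|Z\setminus Z^a|\le C\delta^2/(c_0^2n)$. For large $n$, \eqref{e:Za} gives $4\ell|Z|\le\theta^4$. By
\eqref{e:L4}, the part of $v'$ with frequencies in $Z$ has norm at most $\theta\delta$. For $|\omega|>R$ we have
$|K/D|\le C/R\le C\theta$. Also $|m^0D_1/D|\le C\theta$. Thus, for small $\varkappa$, \eqref{e:zeta} yields
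\[
\|\zeta\|\le C_1\theta\delta,\qquad\|\zeta\|_\infty\le C_1\delta ,
\]
where $C_1$ depends only on $K$ and $\varphi$. The second bound uses the Cauchy--Schwarz inequality and
$P^{-1}\sum_\Gamma W^2/|D|^2\le C$.

We require $C_1\theta\max(1,2L)\le1/2$ and $(2+C_1)\delta\le\delta_1$. Off $A$, the segment between
$\sigma^a+\xi^0$ and $\sigma^a+\xi$ then lies within $2\delta_1$ of $\Delta\Z$. Hence
\[
|\mathcal F(v)-v^0|\le\theta|\zeta|\ \text{ off }A,\qquad|\mathcal F(v)-v^0|\le2L|\zeta|\ \text{ on }A .
\]
Together with \eqref{e:v0}, this proves $\mathcal F(v)\in\mathcal V$.

By Schauder's theorem $\mathcal F$ has a fixed point $v$. The function $\sigma=\sigma^a+\xi$ has the output
$\eta=\eta^a+\lambda\xi+v$. Its residual satisfies
\[
e=e^a+D\xi+Kv=\tilde m_vy,\qquad\eta-He=y^a+(1-HK)v=y .
\]
So $e=\tilde m_v(\eta-He)$, which by \eqref{e:mm} means $e=m_v\eta$. Thus $\sigma$ is a periodic rotation for
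$K-m_v$. After a shift of time by $t_1$ and of phase by a multiple of $\Delta$, it is within $(2+C_1)\delta$ of
$\sigma_1$ on the prescribed interval.
\end{proof}

\begin{theorem}\label{t:alt}
Let $\varphi$ satisfy \eqref{e:root}, let the filter $K$ violate the a priori estimate \eqref{e:E}, and let
$\vartheta$ be admissible. Then for every continuous $f:[0,T]\to\R$ and every $\eps_0>0$ there is a rational
perturbation $m$ with $[m]_\vartheta<\eps_0$ such that $K+m$ has a periodic rotation $\sigma$ with
$|\sigma-f|<\eps_0$ on $[0,T]$.
\end{theorem}

\begin{proof}
Replacing $\vartheta$ by $\min(\vartheta,1/4)$ only strengthens the assertion. A rational perturbation does not
change $\rho$ or $h$, so by Lemma~\ref{l:hyp} we may assume that $0$ is a hyperbolic root. Choose
$\eps\le\theta$ with $52\eps<\eps_0$.

Approximate $f$ on $[0,T]$ by a piecewise linear transient and apply Lemma~\ref{l:slave} with a large $\Lambda$.
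This gives a transient $\sigma_1$ with $|\sigma_1-f|<\eps_0/2$ on $[0,T]$ and with $\hat e_1$ compactly
supported. In the same way construct a transient $\sigma_2$ of winding $1$ with $\hat e_2$ compactly supported.
Take $R\ge1/\theta$ so large that both belong to $\mathcal P_R$ and Lemma~\ref{l:cover} applies.

Repeat the family given by Lemma~\ref{l:cover} until the sum of its functions $q_\sigma$ exceeds
$|q_{\sigma_1}|+|q_{\sigma_2}|$ on $[-R,R]$. Add $\sigma_1$ to the family. If the total winding is zero, add
$\sigma_2$ as well. Lemma~\ref{l:real} completes the proof.
\end{proof}

\begin{theorem}\label{t:main}
Let $\varphi$ satisfy \eqref{e:root}, let $K$ be a filter, and let $\vartheta$ be admissible. With neighborhoods
taken in the norm $[\cdot]_\vartheta$, the following conditions are equivalent:

\noindent{\rm1)} $K$ satisfies the a priori estimate \eqref{e:E};

\noindent{\rm2)} all filters in some neighborhood of $K$ are gradient-like;

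\noindent{\rm3)} all filters in some neighborhood of $K$ have finite slipping;

\noindent{\rm4)} no filter in some neighborhood of $K$ has a periodic rotation;

\noindent{\rm5)} for the filter $K$ all roots are hyperbolic, all entire solutions have finite limits at
$\pm\infty$, and there is no separatrix cycle.

\noindent In {\rm2)--4)} it suffices to consider filters $K+m$ with rational perturbations $m$.
\end{theorem}

\begin{proof}
Since $[\cdot]_1\le[\cdot]_\vartheta$, Theorem~\ref{t:rob} gives 1)$\Rightarrow$2). The implications
2)$\Rightarrow$3)$\Rightarrow$4) follow from the definitions. Theorem~\ref{t:alt} gives 4)$\Rightarrow$1) and
uses only rational perturbations. The equivalence of 1) and 5) is Theorem~\ref{t:dyn}.
\end{proof}

For rational $K$ the theorem is therefore also a statement about ordinary differential equations, of
unrestricted order.

\section{Examples}

The first example shows that the a priori estimate can reach the exact boundary of global stability. The filter
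$K=1/(p+a)$, $a>0$, and the nonlinearity $\varphi=\sin\sigma-\beta$, $0<\beta<1$, correspond to the pendulum
\[
\ddot\sigma+a\dot\sigma+\sin\sigma=\beta .
\]
All roots are hyperbolic, and entire solutions are the trajectories with bounded velocity. By the classical
theory \cite{Tricomi,LRS} there is a critical damping $a_{cr}(\beta)$ with the following properties. For
$a<a_{cr}$ there is a periodic rotation. For $a=a_{cr}$ there is a separatrix loop around the phase cylinder. For
$a>a_{cr}$ there are neither closed trajectories nor separatrix cycles. By the Poincar\'e--Bendixson theorem and
Theorem~\ref{t:dyn}, estimate \eqref{e:E} holds exactly when $a>a_{cr}$.

The second example is a system with finite slipping that no criterion open in the $H^\infty$ norm can certify.
Let $\varphi=\sin\sigma$, $\rho=0$ and $\gamma=1_{[\pi/3,\,2\pi/3]}$. Allow also a perturbation of $\gamma$ with
$L^1$ norm at most $0.04$. For large $t$ every free solution satisfies
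\[
\dot\sigma(t)=-\int_{\pi/3}^{2\pi/3}\sin\sigma(t-s)\,ds+g(t),\qquad|g|\le0.05 ,
\]
and hence $|\dot\sigma|\le1.1$. Suppose that at a large time $t$ the solution reaches a level $2.7+2\pi k$ for the
first time, from below. Then $\sigma(t-s)-2\pi k\in[0.39,\,2.7]$ for $0\le s\le2\pi/3$. The sine exceeds $0.3$ on
this interval, so $\dot\sigma<0$ near $t$, a contradiction. Thus the solution is bounded above and, by symmetry,
below.

On the other hand $K(i)=-i$, so the root $0$ is not hyperbolic. By Theorems~\ref{t:dyn} and \ref{t:alt},
rational perturbations with arbitrarily small $H^\infty$ norm create periodic rotations. The example also shows
that Theorem~\ref{t:main} is false if neighborhoods are defined by the $L^1$ norm of the kernel.

\section{The number of slipped cycles for the singularly perturbed equation}

In \cite{SPU} uniformity with respect to $\mu$ was deduced from a specific frequency inequality. We can now
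deduce it from robustly finite slipping alone.

\begin{theorem}\label{t:mu}
Under the assumptions of Theorem~\ref{t:main}, let one of the conditions {\rm1)--5)} hold. Then there are
$\mu_0,C>0$ such that for all $\mu\in(0,\mu_0]$ and $\alpha\in L^2$, every solution of \eqref{e:mu} converges to
a root of $\varphi$ and satisfies
\[
\mathcal N(\sigma)+\int_0^\infty\big(\dot\sigma^2+\varphi^2(\sigma)\big)dt
\le C\big(1+\mu\dot\sigma^2(0)+\|\alpha\|^2\big).
\]
\end{theorem}

\begin{proof}
As in \cite{SPU}, equation \eqref{e:mu} takes the form \eqref{e:0} with
\[
K_\mu=\frac{K}{1+\mu p},\qquad\alpha_\mu=\dot\sigma(0)e^{-t/\mu}+\frac1{1+\mu p}\,\alpha .
\]
We have $[K_\mu-K]_1\le\mu[K]_0$, $[K_\mu-K]_0\le[K]_0$ and
$\|\alpha_\mu\|\le\sqrt{\mu/2}\,|\dot\sigma(0)|+\|\alpha\|$. By Theorem~\ref{t:main} the filter $K$ satisfies
\eqref{e:E}. It remains to apply Theorem~\ref{t:rob}.
\end{proof}

The filter $K_\mu$ has no pure delay term. So for every fixed $\mu>0$, Theorems~\ref{t:alt} and \ref{t:main}
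apply to it with the ordinary $H^\infty$ norm, whatever $\rho$ and $h$ are.

\section{CONCLUSION}

We have studied scalar synchronization systems with an exponentially stable Volterra filter and a nonlinearity
satisfying \eqref{e:root}. For these systems the a priori integral estimate is necessary and sufficient for
finite cycle slipping that is robust to small perturbations of the frequency response. Any criterion that is open
in an admissible norm $[\cdot]_\vartheta$ and excludes periodic rotations therefore also proves global
convergence, together with a bound for the number of slipped cycles that is uniform in the small parameter.
Criteria posed on a line $\mathrm{Re}\,p<0$, such as those of nonlocal reduction \cite{SP20}, need not be open in
these norms, and this conclusion does not cover them. The perturbations we construct have high order and lightly
damped poles, and we make no claim about the stability of the resulting rotations.

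\end{document}
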